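\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fh}{\hat{\mathbb{F}}_n}
\newcommand{\VaR}{VaR_{n,\alpha}}
\newcommand{\VaRh}{\widehat{VaR}_{n,\alpha}}
\newcommand{\VaRs}{\widehat{VaR}{}^{*}_{n,\alpha}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Residual Bootstraps for Conditional Value-at-Risk without Fourth Moments}
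\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual bootstrap for the two-step estimator associated with the conditional Value-at-Risk is shown to be consistent if and only if the squared innovations lie in the domain of attraction of the normal law. This strengthens the main theorem of \citet{bhs}, whose fourth-moment, monotonicity and density conditions are not needed. The result covers the fixed design in a general class of volatility models, and the recursive design in GARCH, T-GARCH and GJR-GARCH models of all orders. For heavier tails we propose to permute the residuals in the likelihood step and to resample them in the quantile step. Under a continuity condition that GARCH models satisfy, the resulting intervals have asymptotically exact coverage when the innovations have only a finite second moment. Neither regular variation nor a tuning parameter is involved.
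\end{abstract}

\section{Introduction}

The Value-at-Risk (VaR) that a financial institution reports is an estimate, and its error matters for the capital held against it. In a GARCH-type model the conditional VaR is, up to sign, the product of the current volatility and a quantile of the innovations. The usual estimator fits the volatility by Gaussian quasi-maximum likelihood (QML) and then takes an empirical quantile of the residuals \citep{fz15}. Heavy-tailed innovations make this estimator less precise, and they also make its precision harder to assess.

Residual bootstraps are the common tool for that assessment. In the recursive design the bootstrap returns feed back into the volatility \citep{prr,cg05}. In the fixed design the volatility is computed from the observed returns \citep{shimizu,cpr}. \citet{bhs}, henceforth BHS, prove that the fixed-design bootstrap is consistent for the volatility parameters and the quantile jointly. They assume that the innovations have a finite fourth moment and a continuous density near the quantile, and that the volatility is monotone in its parameters. They leave the validity of the recursive design open. Related work treats Expected Shortfall \citep{ht}, parameters on the boundary \citep{cnpr} and dependent innovations \citep{bss}.

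Without a fourth moment, the limit theory of the Gaussian QML estimator has been developed for squared innovations in the domain of attraction of a normal or stable law \citep{hy,ms}. Hall and Yao point out that the ordinary bootstrap fails in the stable case and validate a subsample bootstrap. \citet{spierdijk} applies subsampling to the VaR. These methods need a subsample size, and their justification rests on the existence of a limit law. Another route is to give up Gaussian QML, as in \citet{py} or in the one-step method of \citet{fz15}. Here we keep the standard estimator.

This paper improves the theorem of BHS in three ways. First, it finds the exact range of validity: the bootstrap is consistent if and only if the squared innovations are in the domain of attraction of the normal law. Monotonicity is dropped, the density condition is reduced to differentiability at one point, and fewer moments of the volatility derivatives are required. Second, the same characterization is proved for the recursive design in power GARCH models of any order. Third, a modified fixed-design bootstrap gives asymptotically exact VaR intervals with no tail condition beyond $\EE[\eta_t^2]=1$, which is part of the model's definition. The estimator need not have a limit distribution. We know of no earlier interval for this estimator with that property.

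Several ideas are borrowed. For the sample mean, the link between bootstrap consistency and the normal domain of attraction goes back to \citet{athreya}, \citet{gz} and \citet{hall90}. Permuting residuals under infinite variance is due to \citet{lp}; see also \citet{abh} and \citet{cgt}. We deduce coverage from a random limit of the bootstrap law as in \citet{cg20}. What makes these ideas applicable here is that the VaR depends on the QML score only through a contrast. The main technical work is to handle a design that depends on past innovations, and a sample quantile, at a random rate and without regular variation.

Section \ref{sec:model} sets out the model. Section \ref{sec:est} lists the assumptions and expands the estimator. Section \ref{sec:boot} contains the bootstrap results and Section \ref{sec:concl} concludes. The main proofs are in Appendix \ref{app:main}, the lemmas in Appendix \ref{app:aux}, and the analysis of the recursive design in Appendix \ref{app:rec}.

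\section{Model}\label{sec:model}

The log-returns satisfy
\begin{equation}\label{eq:model}
\epsilon_t=\sigma_t(\theta_0)\eta_t,\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta),\qquad t\in\mathbb Z,
\end{equation}
where $\sigma$ is a known positive function, $\theta_0\in\Theta\subset\R^r$, and the $\eta_t$ are iid with distribution function $F$. In statements about $\sigma(x;\theta)$, the sequence $x$ ranges over the domain of $\sigma$, which contains all sequences that occur below. Quantiles are left-continuous inverses, and $\xi_\alpha=F^{-1}(\alpha)$. The VaR of $\epsilon_{n+1}$ at level $\alpha$, given $\mathcal F_n=\sigma(\epsilon_t:t\le n)$, is
\[
\VaR=-\xi_\alpha\,\sigma_{n+1}(\theta_0).
\]

\begin{example}\label{ex:garch}
The power GARCH$(p,q)$ model with known $d>0$ is
\begin{equation}\label{eq:garch}
\sigma_t^d(\theta)=\omega+\sum_{i=1}^q\big\{\alpha_i^+(\epsilon_{t-i}^+)^d+\alpha_i^-(\epsilon_{t-i}^-)^d\big\}+\sum_{j=1}^p\beta_j\sigma_{t-j}^d(\theta),
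\end{equation}
where $x^\pm=\max(\pm x,0)$. On $\Theta$ the coefficients are non-negative, $\omega>0$ and $\sum_j\beta_j<1$. The symmetric version has a single parameter $\alpha_i^+=\alpha_i^-$ per lag, and for $d=2$ it is the GARCH model. The asymmetric version is the T-GARCH model for $d=1$ and the GJR-GARCH model for $d=2$.
\end{example}

\section{Estimation}\label{sec:est}

Fix initial values $\tilde\epsilon_0,\tilde\epsilon_{-1},\dots$ and put $\tilde\sigma_t(\theta)=\sigma(\epsilon_{t-1},\dots,\epsilon_1,\tilde\epsilon_0,\dots;\theta)$. Sums over $t$ run from $1$ to $n$. The first step is
\[
\hat\theta_n=\arg\min_{\theta\in\Theta}\sum_t\Big\{\frac{\epsilon_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta)\Big\}.
\]
Let $\Fh$ be the empirical distribution function of the residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$. The second step sets $\hat\xi_{n,\alpha}=\Fh^{-1}(\alpha)$ and $\VaRh=-\hat\xi_{n,\alpha}\tilde\sigma_{n+1}(\hat\theta_n)$.

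Write $l_t=\log\sigma_t(\cdot)$ and $\tilde l_t=\log\tilde\sigma_t(\cdot)$, and denote derivatives in $\theta$ by dots. Put $D_t=\dot l_t(\theta_0)$, $\Omega=\EE[D_t]$, $J=\EE[D_tD_t']$ and $W_t=D_t-\Omega$.

\begin{assumption}[Compactness \& Stationarity]\label{as:1}
$\Theta$ is compact with $\theta_0$ in its interior, and $\{\epsilon_t\}$ is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}[Volatility process]\label{as:2}
For each $x$, $\sigma(x;\cdot)$ is continuous on $\Theta$ and twice continuously differentiable in its interior. For some $\underline\omega,s>0$, we have $\inf_\theta\sigma_t(\theta)>\underline\omega$ almost surely (a.s.) and $\EE[\sigma_t^s(\theta_0)]<\infty$. If $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s., then $\theta=\theta_0$.
\end{assumption}

\begin{assumption}[Initial conditions]\label{as:3}
The function $\sigma_t-\tilde\sigma_t$ and its first two derivatives are bounded in norm by $C_1\rho^t$, where $\rho\in(0,1)$ and $C_1$ is $\mathcal F_0$-measurable with a finite moment of some positive order.
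\end{assumption}

\begin{assumption}[Innovation process]\label{as:4}
$\eta_t$ is independent of $\mathcal F_{t-1}$, $F$ is continuous and $\EE[\eta_t^2]=1$. Further, $\xi_\alpha<0$ and $F$ has a derivative $f>0$ at $\xi_\alpha$.
\end{assumption}

\begin{assumption}[Moments \& Non-degeneracy]\label{as:5}
$J$ is non-singular. For some closed ball $\mathscr V$ centered at $\theta_0$ in the interior of $\Theta$, $\EE[M(l_t)^4]<\infty$, where
\[
M(l)=\sup_{\theta,\vartheta\in\mathscr V}\big\{e^{l(\vartheta)-l(\theta)}+\|\dot l(\theta)\|+\|\ddot l(\theta)\|^{1/2}\big\}.
\]
\end{assumption}

\begin{assumption}[Scaling stability]\label{as:6}
For each $\theta$ near $\theta_0$ there is a differentiable curve $g(\theta,\cdot)$ with $g(\theta,1)=\theta$ and $\sigma(x;g(\theta,\lambda))=\lambda\sigma(x;\theta)$ for all $x$ and all $\lambda$ near $1$.
\end{assumption}

These conditions follow from those of Theorem 3 of BHS, where the normalization $g(\theta,1)=\theta$ is implicit. Their Assumptions 5(iii) (fourth moment) and 8 (monotonicity) are absent. The moment condition above follows from their Assumption 9 with $(a,b,c)=(\pm8,4,2)$, whereas they use $(\pm12,12,6)$. Assumptions \ref{as:1}--\ref{as:4} imply $\hat\theta_n\to\theta_0$ a.s.\ (\citealp{fz15}; see Theorem 1(i) of BHS).

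We measure errors on a random scale $\tau_n$. Let $Y_t=\eta_t^2-1$, with sample mean $\bar Y$, and put $V_n^2=\sum_tY_t^2$ and
\[
\tau_n=\frac{V_n}{n},\qquad S_n=\frac1{V_n}\sum_tW_t(Y_t-\bar Y),\qquad N_n=\frac1{V_n}\sum_t\big(\one\{\eta_t\le\xi_\alpha\}-\alpha\big).
\]
Let $\kappa=\EE[\eta_t^4]\in(1,\infty]$ and $k=1/(\kappa-1)$, so that $k=0$ if $\kappa=\infty$. Almost surely $n/V_n^2\to k$, and $\tau_n\to0$ because $V_n^2\le\max_t|Y_t|\sum_t|Y_t|$. The tail condition that will turn out to be decisive is
\begin{equation}\tag{N}\label{eq:N}
\eta_t^2\text{ belongs to the domain of attraction of the normal law.}
\end{equation}
It says that $L(x)=\EE[Y_t^2\one\{|Y_t|\le x\}]$ is slowly varying. For Student innovations it holds exactly when there are at least four degrees of freedom. Under \eqref{eq:N}, choose $b_n\to\infty$ with $nL(b_n)/b_n^2\to1$. With $p_\alpha=\EE[Y_t\one\{\eta_t\le\xi_\alpha\}]$, define
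\[
\Upsilon=\begin{pmatrix}J&kp_\alpha\Omega\\kp_\alpha\Omega'&k\alpha(1-\alpha)\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}\frac12J^{-1}&0\\ \frac12\xi_\alpha\Omega'J^{-1}&1/f\end{pmatrix},\qquad
Z_n=\begin{pmatrix}\hat\theta_n-\theta_0\\ \xi_\alpha-\hat\xi_{n,\alpha}\end{pmatrix}.
\]

\begin{theorem}[Asymptotic expansion]\label{thm:exp}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold.
\begin{itemize}
\item[(i)] $S_n$ and $N_n$ are $O_p(1)$, and
\begin{equation}\label{eq:T}
T_n:=\frac{\VaRh-\VaR}{\tau_n\VaR}=\frac12W_{n+1}'J^{-1}S_n-\frac{N_n}{\xi_\alpha f}+o_p(1).
\end{equation}
\item[(ii)] Under \eqref{eq:N}, $(n/b_n)Z_n\dto N(0,\mathsf B\Upsilon\mathsf B')$.
\end{itemize}
\end{theorem}

For $\kappa<\infty$ one may take $b_n^2=n(\kappa-1)$. Then $(\kappa-1)\mathsf B\Upsilon\mathsf B'$ is the matrix $\Sigma_\alpha$ of BHS, and (ii) is the limit found by \citet{fz15}. For GARCH models, the part of (ii) concerning $\hat\theta_n$ is due to \citet{hy}. Part (i) needs no tail condition.

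\section{Bootstrap}\label{sec:boot}

For the volatility parameters, the recursive design has been analyzed by \citet{hz} and \citet{jeong}. A recursive bootstrap with re-estimated residual quantiles is studied for nonlinear impulse responses by \citet{vianna}. We treat the two designs together, through one law of large numbers that both satisfy. Throughout, $\PP^*$ and $\EE^*$ are conditional on the data.

\subsection{Fixed- and Recursive-design Residual Bootstrap}

A \emph{design} specifies sequences $x_1^*,\dots,x_n^*$, where $x_t^*$ is a function of the data and of the draws $\eta_1^*,\dots,\eta_{t-1}^*$ below. Put $\sigma_t^*(\theta)=\sigma(x_t^*;\theta)$ and $l_t^*=\log\sigma_t^*(\cdot)$.

\begin{algorithm}[Residual bootstrap]\label{alg:1}\leavevmode
\begin{enumerate}
\item Draw $\eta_1^*,\dots,\eta_n^*$ independently from $\Fh$ and set $\epsilon_t^*=\sigma_t^*(\hat\theta_n)\eta_t^*$.
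\item Let $\hat\theta_n^*$ minimize $\sum_t\{\epsilon_t^{*2}/\sigma_t^{*2}(\theta)+\log\sigma_t^{*2}(\theta)\}$ over $\Theta$.
\item Let $\hat\xi_{n,\alpha}^*$ be the empirical $\alpha$-quantile of $\sigma_t^*(\hat\theta_n)\eta_t^*/\sigma_t^*(\hat\theta_n^*)$, $t=1,\dots,n$.
\item Set $\VaRs=-\hat\xi_{n,\alpha}^*\tilde\sigma_{n+1}(\hat\theta_n^*)$.
\end{enumerate}
\end{algorithm}

The fixed design has $x_t^*=(\epsilon_{t-1},\dots,\epsilon_1,\tilde\epsilon_0,\dots)$ and gives Algorithm 1 of BHS. The recursive design has $x_t^*=(\epsilon_{t-1}^*,\dots,\epsilon_1^*,\tilde\epsilon_0,\dots)$.

Let $\LL$ be the separable Banach space of continuous functions on $\Theta$ that are twice continuously differentiable on $\mathscr V$, with norm $\sup_\Theta|l|+\sup_{\mathscr V}(\|\dot l\|+\|\ddot l\|)$. Put
\[
\Lambda(l)=M(l)^4+\sup_{\theta\in\Theta}\{l(\theta_0)-l(\theta)\},
\]
so that $\EE[\Lambda(l_t)]<\infty$. Call $A:\LL\to\R$ \emph{admissible} if it is continuous and $|A|/\Lambda$ is bounded. A design is \emph{regular} if, for some ball $\mathscr V$ as in Assumption \ref{as:5},
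\[
\frac1n\sum_tA(l_t^*)\to\EE[A(l_t)]\qquad\text{for every admissible }A,
\]
in probability under the joint law of the data and the draws.

\begin{proposition}\label{prop:reg}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold. Then (i) the fixed design is regular, and (ii) in Example \ref{ex:garch} with bounded initial values, the recursive design is regular.
\end{proposition}

Let $Z_n^*$ stack $\hat\theta_n^*-\hat\theta_n$ and $\hat\xi_{n,\alpha}-\hat\xi_{n,\alpha}^*$. Our first main result is the following.

\begin{theorem}[Bootstrap consistency]\label{thm:main}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold and Algorithm \ref{alg:1} is run with a regular design. The following are equivalent:
\begin{itemize}
\item[(a)] condition \eqref{eq:N} holds;
\item[(b)] $\sup_{z\in\R^{r+1}}\big|\PP^*[Z_n^*\le z]-\PP[Z_n\le z]\big|\pto0$;
\item[(c)] $\sup_{z\in\R^{r}}\big|\PP^*[\hat\theta_n^*-\hat\theta_n\le z]-\PP[\hat\theta_n-\theta_0\le z]\big|\pto0$.
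\end{itemize}
When they hold, $(n/b_n)Z_n^*\overset{d^*}{\to}N(0,\mathsf B\Upsilon\mathsf B')$ in probability.
\end{theorem}

Theorem 3 of BHS follows by taking the fixed design and $\kappa<\infty$. Statements (b) and (c) involve no normalization, and their failure is proved for every $F$ violating \eqref{eq:N}, whether or not its tails vary regularly.

\subsection{Bootstrap Confidence Intervals for VaR}

Theorem \ref{thm:main} does not rule out valid VaR intervals when \eqref{eq:N} fails. In \eqref{eq:T} the squared innovations enter through the contrast $S_n$. A permutation of the residuals can reproduce such a contrast, since it uses each large residual exactly once. It cannot reproduce $N_n$, since it leaves the empirical distribution unchanged. We therefore use different samples in the two steps.

\begin{algorithm}[Permute-and-resample bootstrap]\label{alg:2}\leavevmode
\begin{enumerate}
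\item Draw a uniform permutation $\pi$ of $\{1,\dots,n\}$ and set $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\hat\eta_{\pi(t)}$.
\item Let $\hat\theta_n^*$ minimize $\sum_t\{\epsilon_t^{*2}/\tilde\sigma_t^{2}(\theta)+\log\tilde\sigma_t^{2}(\theta)\}$ over $\Theta$.
\item Independently of $\pi$, draw $\eta_1^*,\dots,\eta_n^*$ iid from $\Fh$. Let $\hat\xi_{n,\alpha}^*$ be the empirical $\alpha$-quantile of $\tilde\sigma_t(\hat\theta_n)\eta_t^*/\tilde\sigma_t(\hat\theta_n^*)$, $t=1,\dots,n$.
\item Set $\VaRs=-\hat\xi_{n,\alpha}^*\tilde\sigma_{n+1}(\hat\theta_n^*)$.
\end{enumerate}
\end{algorithm}

Let $q_n^*$ and $\bar q_n^*$ be the quantile functions under $\PP^*$ of $\VaRs-\VaRh$ and of its absolute value. For $\gamma\in(0,1)$, the equal-tailed percentile, reversed-tails and symmetric intervals of BHS are
\begin{align*}
I_n^{EP}&=\big[\VaRh-q_n^*(1-\gamma/2),\ \VaRh-q_n^*(\gamma/2)\big],\\
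I_n^{RT}&=\big[\VaRh+q_n^*(\gamma/2),\ \VaRh+q_n^*(1-\gamma/2)\big],\\
I_n^{SY}&=\big[\VaRh-\bar q_n^*(1-\gamma),\ \VaRh+\bar q_n^*(1-\gamma)\big].
\end{align*}

\begin{assumption}[Causality \& Continuity]\label{as:7}
(i) $\epsilon_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$. (ii) If $\kappa=\infty$, then $r\ge2$ and $\PP[c'D_t=0]=0$ for every $c\ne0$.
\end{assumption}

\begin{remark}
In Example \ref{ex:garch}, part (i) follows from the earlier assumptions; see Appendix \ref{app:rec}. So does part (ii), for symmetric models of any order and for asymmetric models with $p=q=1$. Indeed, $c'D_t=0$ means $R_1=0$, where
\[
R_m=c_0+\sum_{j\ge m}\big\{c_j^+(\epsilon_{t-j}^+)^d+c_j^-(\epsilon_{t-j}^-)^d\big\}
\]
and the constants are not all zero, as $J$ is non-singular. If only $c_0$ is non-zero there is nothing to prove. In the symmetric case, take the first $j$ with $c_j^+=c_j^-\neq0$. Given $\mathcal F_{t-j-1}$, the equation determines $|\eta_{t-j}|$, so it has probability zero. In the asymmetric $(1,1)$ case, $c_j^\pm$ is $\beta_1^j$ times an affine function of $j$, so infinitely many pairs $(c_j^+,c_j^-)$ are non-zero. For each of them $\PP[R_j=0]\le\max\{F(0),1-F(0)\}\PP[R_{j+1}=0]$, and $0<F(0)<1$ because $J$ is non-singular.
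\end{remark}

Since the VaR is a conditional object \citep{bhs21}, we allow conditioning on the state of the market at the forecast date. Let $E_n=\{(\epsilon_n,\epsilon_{n-1},\dots)\in E\}$, where $E$ is any fixed Borel set with $\PP[E_n]>0$. The second main result holds whether or not \eqref{eq:N} does.

\begin{theorem}[Coverage under arbitrary tails]\label{thm:cover}
Suppose Assumptions \ref{as:1}--\ref{as:7} hold. The intervals $I_n^{EP}$ and $I_n^{SY}$ based on Algorithm \ref{alg:2} have length $O_p(\tau_n)$ and satisfy
\begin{equation}\label{eq:cover}
\PP\big[\VaR\in I_n\,\big|\,E_n\big]\to1-\gamma .
\end{equation}
\end{theorem}

The length adapts to the unknown tails. If $\EE|\eta_t|^{2\beta}<\infty$ for some $\beta\in[1,2]$, then $V_n\le(\sum_t|Y_t|^\beta)^{1/\beta}$ gives $\tau_n=O(n^{1/\beta-1})$ a.s. The next result shows that the modification costs nothing to first order under \eqref{eq:N}. It also shows that otherwise the failure of Algorithm \ref{alg:1} reaches the bootstrap law of the VaR.

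\begin{corollary}\label{cor:1}
Suppose Assumptions \ref{as:1}--\ref{as:7} hold. Let $\mathcal D_n$ be the Kolmogorov distance between the conditional laws of $\VaRs$ under Algorithms \ref{alg:1} and \ref{alg:2}.
\begin{itemize}
\item[(i)] If \eqref{eq:N} holds and the design is regular, then $\mathcal D_n\pto0$, and \eqref{eq:cover} holds for all three intervals under both algorithms.
\item[(ii)] If \eqref{eq:N} fails and the design is fixed, then $\mathcal D_n$ does not tend to zero in probability.
\end{itemize}
\end{corollary}

\section{Concluding Remarks}\label{sec:concl}

Condition \eqref{eq:N} marks the boundary of consistency of the residual bootstrap for the two-step estimator, in the fixed design and, for power GARCH models, in the recursive design. Beyond that boundary the conditional VaR still admits asymptotically exact intervals, obtained by permuting the residuals in the likelihood step.

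The results are first-order and pointwise in the model, and we have not examined finite samples. The reversed-tails interval, which BHS favor on the basis of simulations, is justified here only under \eqref{eq:N}, because the limiting bootstrap law need not be symmetric otherwise. Corollary \ref{cor:1}(ii) concerns the bootstrap law and does not quantify the coverage error of Algorithm \ref{alg:1}.

\appendix

\section{Proofs of Main Results}\label{app:main}

We abbreviate $\xi_\alpha,\hat\xi_{n,\alpha},\hat\theta_n$ to $\xi,\hat\xi,\hat\theta$, and likewise with stars. The symbols $o_p$, $O_p$ and $\pto$ refer to the joint law of the data and the draws. Conditional limit theorems are applied along subsequences on which their hypotheses hold a.s. The letter $C$ denotes a generic constant. Put
\[
w_t=\frac{Y_t}{V_n},\quad \hat w_t=\frac{\hat\eta_t^2-1}{V_n},\quad \lambda_n^2=1+\bar Y,\quad a_n=\tfrac12J^{-1}W_{n+1},\quad \Sigma_W=\EE[W_tW_t'],
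\]
and let $\hat D_t$ be the gradient of $\tilde l_t$ at $\hat\theta$. Laws are compared in the bounded Lipschitz metric, which is dominated by the Mallows distance $d_2$ \citep[Section 8]{bf}. For a finite vector $y$, let $\mu(y)$ be the law of $\sum_ty_tW^{(t)}$, where the $W^{(t)}$ are independent copies of $W_1$. Then
\begin{equation}\label{eq:mu}
d_2(\mu(y),\mu(\bar y))\le\|W_1\|_2\,\|y-\bar y\|.
\end{equation}
Write $\mu_n=\mu(w)$. By Lemma 1 of \citet{csw}, \eqref{eq:N} is equivalent to each of
\begin{equation}\label{eq:dan}
x^2\PP[|Y_t|>x]=o(L(x)),\qquad x\EE[|Y_t|\one\{|Y_t|>x\}]=o(L(x))\qquad(x\to\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
(i) Tightness follows from Lemma \ref{lem:sn} and $n/V_n^2\to k$. In the notation of Lemma \ref{lem:real},
\[
\log(\VaRh/\VaR)=h_n+\tilde l_{n+1}(\theta_0+u_n)-l_{n+1}(\theta_0)=h_n+D_{n+1}'u_n+o_p(\tau_n),
\]
by Lemma \ref{lem:res}(i) and $M(l_{n+1})=O_p(1)$. Inserting \eqref{eq:real} gives \eqref{eq:T}.

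(ii) We first show that \eqref{eq:N} implies
\begin{equation}\label{eq:clt}
V_n/b_n\pto1,\qquad\max_t|w_t|\pto0,\qquad\Big(\sum_tD_t'w_t,\ N_n\Big)'\dto N(0,\Upsilon).
\end{equation}
For $\kappa<\infty$ this follows from the law of large numbers and the central limit theorem for stationary ergodic martingale differences. Let $\kappa=\infty$, so that $N_n\pto0$. By \eqref{eq:dan} and slow variation there is $c_n=o(b_n)$ with
\[
n\PP[|Y_t|>c_n]\to0,\qquad n\EE[|Y_t|\one\{|Y_t|>c_n\}]=o(b_n),\qquad nL(c_n)/b_n^2\to1.
\]
The variance of $\sum_tY_t^2\one\{|Y_t|\le c_n\}$ is at most $c_n^2nL(c_n)=o(b_n^4)$, which gives the first two claims. Let $Y_{nt}$ be $Y_t\one\{|Y_t|\le c_n\}$ minus its mean. Then $\EE\|\sum_tD_t(Y_t-Y_{nt})\|=o(b_n)$. The martingale $\sum_tD_tY_{nt}/b_n$ has predictable covariance tending to $J$, and the fourth moments of its increments sum to $O(c_n^2/b_n^2)$. The martingale central limit theorem \citep[Corollary 3.1]{hh} gives the third claim.

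Since $v'D_t=1$ by Lemma \ref{lem:scale}, \eqref{eq:clt} implies $\bar Y=O_p(\tau_n)$. Using $\hat\theta=\Psi(\theta_0+u_n,\log\lambda_n)$, $v=J^{-1}\Omega$, $\Omega'v=1$ and \eqref{eq:real}, we obtain
\begin{align*}
\hat\theta-\theta_0&=u_n+\tfrac12v\bar Y+o_p(\tau_n)=\tfrac12\tau_nJ^{-1}\textstyle\sum_tD_tw_t+o_p(\tau_n),\\
\xi-\hat\xi&=-\xi(h_n-\tfrac12\bar Y)+o_p(\tau_n)=\xi\Omega'(\hat\theta-\theta_0)+\tau_nN_n/f+o_p(\tau_n).
\end{align*}
The claim follows from \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). Lemma \ref{lem:boot} gives $Z_n^*/\tau_n=\mathsf B(S_n^{*\prime},N_n^*)'+o_p(1)$. Lemma \ref{lem:law}(i) and \eqref{eq:clt} then give the stated conditional limit. The diagonal of $\mathsf B\Upsilon\mathsf B'$ is positive: the upper block is $J^{-1}/4$, and the last entry is $\xi^2/4$ if $k=0$ and $k\operatorname{Var}(\xi Y_t/2+\one\{\eta_t\le\xi\}/f)$ otherwise. The limit thus has a continuous distribution function. Theorem \ref{thm:exp}(ii) and P\'olya's theorem give (b), which implies (c).

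Now suppose that (a) fails. By \eqref{eq:dan} there are $c>0$ and $x_j\to\infty$ with $x_j^2\PP[Y_t>x_j]\ge cL(x_j)$. We argue along $n=\lceil1/\PP[Y_t>x_j]\rceil$ and write $x=x_j$. The number $\nu_n$ of dates $t\le n$ with $Y_t>x$ is asymptotically Poisson with mean one, and $nL(x)\le2x^2/c$. By Markov's inequality there is $K_0$ such that both events
\begin{equation}\label{eq:events}
\mathcal A_{n,i}=\Big\{\nu_n=i,\ \sum_tY_t^2\one\{Y_t\le x\}\le K_0^2x^2\Big\},\qquad i=0,1,
\end{equation}
eventually have probability at least $1/4$. Put
\[
\Pi_n=\PP^*\big[\hat\theta^*-\hat\theta\in(-K_1x/n,\,K_1x/n]^r\big].
\]
On $\mathcal A_{n,0}$ we have $V_n\le K_0x$. By \eqref{eq:bscore} and \eqref{eq:btight} we can fix $K_1$ so large that $\Pi_n\ge3/4-o_p(1)$ on $\mathcal A_{n,0}$.

For an integer $K$, let $\mathcal B_n$ be the event that at least $K$ squared residuals exceed $x/2$. By \eqref{eq:resbound}, the probability that $Y_t>x$ and $\hat\eta_t^2\le x/2$ for some $t\le n$ is at most $n\PP[Y_t>x]\,\PP[R_t(\delta)>1/2]+o(1)$ for each small $\delta$. It therefore tends to zero, and $\liminf\PP[\mathcal B_n]\ge\lim\PP[\nu_n\ge K]>0$.

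The squared residuals average to one, so at least half of them are at most $2$. Hence, on $\mathcal B_n$ and for large $n$, no interval of length $x/4$ has probability above $1-K/n$ under the law of $\eta_t^{*2}$. The Kolmogorov--Rogozin inequality \citep{rogozin} states that, if iid variables give mass at most $1-\varepsilon$ to every interval of a given length, then the sum of $n$ of them gives mass at most $C(n\varepsilon)^{-1/2}$ to every such interval. So $\sum_t(\eta_t^{*2}-1)$ has conditional mass at most $CK^{-1/2}$ on each interval of length $x/4$. By Lemma \ref{lem:scale} and \eqref{eq:bscore}, whatever the design,
\[
\sum_t(\eta_t^{*2}-1)=v(\hat\theta)'V_nS_n^*=n\{2\Omega+o_p(1)\}'(\hat\theta^*-\hat\theta).
\]
It follows that $\Pi_n\le C(1+K_1)K^{-1/2}+o_p(1)$ on $\mathcal B_n$. Choose $K$ so that this is at most $1/4+o_p(1)$. Then $\Pi_n$ is not within $o_p(1)$ of any non-random sequence, and (c) fails.
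\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
For a law $\mu$ on $\R^r$ and $a\in\R^r$, let $G(\mu,a)$ be the law of $a'S-N/(\xi f)$, where $S\sim\mu$ and $N\sim N(0,k\alpha(1-\alpha))$ are independent. This map is continuous. Let $G_n^*$ be the conditional law of the variable $T_n^*$ in \eqref{eq:Tstar}. By Lemmas \ref{lem:boot} and \ref{lem:law}(ii), $G_n^*$ is within $o_p(1)$ of $G(\mu_n,a_n)$. Its quantiles are thus $O_p(1)$, which gives the claim on the length. By \eqref{eq:T} and Lemma \ref{lem:dec}, every subsequence has a further subsequence along which
\[
(T_n,G_n^*,\one_{E_n})\dto(T,G,\iota),\qquad G=G(\mu,a),
\]
and $T$ has law $G$ given $(G,\iota)$. Here $a$ is distributed as $a_n$, and $\mu$ lies in the closure of $\{\mu(y):\|y\|=1\}$.

We show that $G$ has a.s.\ no atoms. This is clear if $k>0$, so let $k=0$. For fixed $a\notin\R v$, the variable $a'W_t$ has no atoms. Indeed, $a'W_t=c$ means $\{a-(c+a'\Omega)v\}'D_t=0$, and Assumption \ref{as:7}(ii) applies. Moreover, $a_n\in\R v$ implies $D_{n+1}\in\R\Omega$, which is a null event since $r\ge2$. So fix $a\notin\R v$ and let $\mu=\lim_j\mu(y^j)$ with $\|y^j\|=1$. If $\liminf_j\max_t|y_t^j|=0$, then $\mu=N(0,\Sigma_W)$ by Lindeberg's theorem, and $a'\Sigma_Wa>0$. Otherwise $\max_t|y_t^j|\ge c>0$ for all $j$. Condition on all summands except the one with the largest weight. This shows that $G(\mu(y^j),a)$ gives any open interval of length $h$ mass at most $\sup_z\PP[z\le a'W_t\le z+h/c]$. The bound passes to the limit and vanishes as $h\to0$.

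Identify laws with their distribution functions. As $G$ is continuous, $G_n^*(T_n)$ and $G_n^*(T_n-)$ both converge, jointly with $\one_{E_n}$, to $G(T)$. This variable is uniform on $(0,1)$ and independent of $\iota$. The event $\VaR\in I_n^{EP}$ is implied by $\gamma/2<G_n^*(T_n)<1-\gamma/2$, and it implies $G_n^*(T_n)\ge\gamma/2$ and $G_n^*(T_n-)\le1-\gamma/2$. This proves \eqref{eq:cover} for $I_n^{EP}$. The same argument with $|T_n|$ and $|T_n^*|$ proves it for $I_n^{SY}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
(i) By \eqref{eq:clt} and Lindeberg's theorem, $\mu_n\pto N(0,\Sigma_W)$. Also $a_n'\Omega=\frac12W_{n+1}'v=0$. By Lemmas \ref{lem:boot} and \ref{lem:law}, the conditional law of $T_n^*$ under either algorithm is therefore within $o_p(1)$ of the centered normal law with variance $a_n'\Sigma_Wa_n+k\alpha(1-\alpha)/(\xi f)^2$. This variance is a.s.\ positive and its law does not depend on $n$, so $\mathcal D_n\pto0$. The preceding proof now applies to both algorithms. As $G$ is symmetric, it also applies to $-T_n$, which covers $I_n^{RT}$.

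(ii) Here $k=0$. Let $\varphi_a$ be the characteristic function of $a'W_t$ and fix $s\in\R$. Under Algorithm \ref{alg:2}, $\EE^*e^{isT_n^*}=\prod_j\varphi_{a_n}(sw_j)+o_p(1)$. For Algorithm \ref{alg:1}, put $\psi(y)=e^{iy}-1-iy$ and $z_t=n^{-1}\sum_j\psi(s\hat w_ja_n'\hat D_t)$. Since $\sum_j\hat w_j=0$ and $\sum_t|z_t|^2=O_p(1/n)$,
\[
\EE^*e^{isT_n^*}=\prod_t(1+z_t)+o_p(1)=\exp\Big\{\sum_j\big(\varphi_{a_n}(sw_j)-1\big)\Big\}+o_p(1).
\]
The last step uses $|\psi(y)-\psi(\bar y)|\le|y-\bar y|(|y|+|\bar y|)$, Lemma \ref{lem:res}(iii) and $a_n'\Omega=0$.

Take a compact set $\mathcal K\subset\{a:a'\Sigma_Wa>0\}$ with $\PP[a_n\in\mathcal K]\ge7/8$. As $s\to0$, uniformly in $a\in\mathcal K$ and $\|w\|=1$,
\[
\sum_j\big\{\log\varphi_a(sw_j)-\varphi_a(sw_j)+1\big\}=-\frac{s^4}8(a'\Sigma_Wa)^2\sum_jw_j^4\,\{1+o(1)\},
\]
while $\sum_j(\varphi_a(sw_j)-1)\to0$. On the event $\mathcal A_{n,1}$ in \eqref{eq:events}, $\sum_jw_j^4\ge(1+K_0^2)^{-2}$. For a small fixed $s\neq0$, the two characteristic functions thus differ by a fixed positive amount, up to $o_p(1)$, on $\mathcal A_{n,1}\cap\{a_n\in\mathcal K\}$. Along a subsequence this event has probability at least $1/8$. Since $T_n^*=O_p(1)$ under both algorithms, $\mathcal D_n\pto0$ is impossible.
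\end{proof}

\section{Auxiliary Results and Proofs}\label{app:aux}

Write $M_t=M(l_t)$. We use Lenglart's inequality in the following form, which follows by stopping. If $X$ is a sum of non-negative adapted variables, or the squared norm of a martingale started at zero, and $\tilde X$ is its compensator, then $\PP[X>y,\ \tilde X\le K]\le K/y$.

\subsection{Non-bootstrap Lemmas}

\begin{lemma}\label{lem:scale}
Under Assumptions \ref{as:1}--\ref{as:6} there is a continuously differentiable local flow $\Psi(\theta,s)$, defined near $(\theta_0,0)$, with $\sigma(x;\Psi(\theta,s))=e^s\sigma(x;\theta)$ for all $x$. Its velocity $v(\theta)$ is continuous and satisfies $v(\theta)'\partial_\theta\log\sigma(x;\theta)=1$. With $v=v(\theta_0)$, we have $v'D_t=1$, $Jv=\Omega$ and $v'W_t=0$.
\end{lemma}

\begin{proof}
Put $v(\theta)=\partial_\lambda g(\theta,1)$. Differentiating in Assumption \ref{as:6} gives $v(\theta)'\partial_\theta\log\sigma(x;\theta)=1$, and the last three identities follow. As $J$ is non-singular, there are sequences $x^1,\dots,x^r$ for which $\Phi(\theta)=(\log\sigma(x^i;\theta))_{i\le r}$ is a diffeomorphism near $\theta_0$. With $e=(1,\dots,1)'$ we have $v(\theta)=\dot\Phi(\theta)^{-1}e$. Hence $\Psi(\theta,s)=\Phi^{-1}(\Phi(\theta)+se)$ satisfies $\partial_s\Psi=v(\Psi)$, and $\partial_s\log\sigma(x;\Psi)=1$ for all $x$.
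\end{proof}

\begin{lemma}\label{lem:sn}
Suppose Assumption \ref{as:4} holds. Let $\{\eta_t\}$ be adapted to $\{\mathcal G_t\}$, with $\eta_t$ independent of $\mathcal G_{t-1}$. Let $R_t$ be identically distributed, square integrable, $\mathcal G_{t-1}$-measurable vectors. For every $\varepsilon>0$ there is $C_\varepsilon$, not depending on $\{R_t\}$, such that
\[
\limsup_n\PP\Big[\Big\|\sum_tR_t(Y_t-\bar Y)\Big\|+\Big(\sum_t\|R_t\|^2Y_t^2\Big)^{1/2}>C_\varepsilon\|R_1\|_2V_n\Big]\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix $K>0$. If $\kappa=\infty$, choose $b$ with $\PP[Y_t>b]=K/n$, so that $b\ge1$ for large $n$. If $\kappa<\infty$, put $b=\infty$. Let $Y_t^b=\min(Y_t,b)$, $m=\EE Y_t^b$, $B^2=n\EE(Y_t^b)^2$ and $\mathcal E=\{V_n^2\ge B^2/2\}$. If $b<\infty$, then $B^2\ge Kb^2$, so the variance of $\sum_t(Y_t^b)^2$ is at most $b^2B^2\le B^4/K$. In both cases $\limsup\PP[\mathcal E^c]\le4/K$.

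Since $0\le Y_t-Y_t^b\le V_n\one\{Y_t>b\}$, replacing $Y_t$ by $Y_t^b$ changes each of
\[
\Big\|\sum_tR_t(Y_t-m)\Big\|\qquad\text{and}\qquad\Big(\sum_t\|R_t\|^2Y_t^2\Big)^{1/2}
\]
by at most $V_n\sum_t\|R_t\|\one\{Y_t>b\}$. The last sum has mean at most $K\|R_1\|_2$. After the replacement, both expressions have $L^2$ norm at most $B\|R_1\|_2$. So each expression, multiplied by $\one_{\mathcal E}/V_n$, has mean at most $(\sqrt2+K)\|R_1\|_2$. Finally,
\[
\sum_tR_t(Y_t-\bar Y)=\sum_tR_t(Y_t-m)-\bar R\sum_t(Y_t-m),
\]
where $\EE\|\bar R\|\le\|R_1\|_2$ and the last sum is the case $R_t=1$. Take $K=8/\varepsilon$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:res}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold.
\begin{itemize}
\item[(i)] $e_t=\|\tilde l_t-l_t\|_\LL$ tends to zero exponentially fast a.s.
\item[(ii)] $n^{-1}\sum_t|A(\tilde l_t)-A(l_t)|(1+\eta_t^2)\to0$ a.s.\ for admissible $A$. In particular, Proposition \ref{prop:reg}(i) holds.
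\item[(iii)] Almost surely, $\sum_t\hat D_t\hat w_t=0$ and $\sum_t\hat w_t=0$ for large $n$, and the empirical laws of the $\hat\eta_t$ and of the $\hat D_t$ converge in $d_2$ to the laws of $\eta_1$ and $D_1$. Moreover, $\|\hat w-w\|\pto0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Once $C_1\rho^t\le\underline\omega/2$, the quotient rule gives $e_t\le CC_1\rho^tM_t^2$, and $M_t^2=o(t)$ a.s.

(ii) For $\delta\le1$ let $A_\delta(l)=\sup_{\|\bar l-l\|_\LL<\delta}|A(\bar l)-A(l)|$. This is at most $C\Lambda(l)$ and vanishes as $\delta\to0$. By (i) and the ergodic theorem, the upper limit in question is at most $2\EE[A_\delta(l_t)]$. Let $\delta\to0$.

(iii) The first identity is the first-order condition. Multiplying it by $v(\hat\theta)'$ gives the second. Put
\[
R_t(\delta)=\delta+\sup_{\|\theta-\theta_0\|\le\delta}\big|\sigma_t^2(\theta_0)/\sigma_t^2(\theta)-1\big|.
\]
By Assumption \ref{as:5}, $\|R_t(\delta)\|_2\to0$ as $\delta\to0$. As $e_tM_t^2\to0$ and $\hat\theta\to\theta_0$, there is an a.s.\ finite $t_0$ such that, for large $n$,
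\begin{equation}\label{eq:resbound}
|\hat\eta_t^2-\eta_t^2|\le R_t(\delta)\eta_t^2,\qquad t_0\le t\le n.
\end{equation}
The residuals with $t<t_0$ stay bounded. Hence
\[
V_n^2\|\hat w-w\|^2\le O(1)+2\sum_tR_t(\delta)^2(Y_t^2+1),
\]
and Lemma \ref{lem:sn} gives $\|\hat w-w\|\pto0$. As $\hat\eta_t$ and $\eta_t$ have the same sign, $(\hat\eta_t-\eta_t)^2\le|\hat\eta_t^2-\eta_t^2|$. So \eqref{eq:resbound} and the ergodic theorem give $n^{-1}\sum_t(\hat\eta_t-\eta_t)^2\to0$. Likewise $n^{-1}\sum_t\|\hat D_t-D_t\|^2\to0$, by (i) and the ergodic theorem for $\sup_{\|\theta-\theta_0\|\le\delta}\|\dot l_t(\theta)-D_t\|^2$. The empirical laws of $\eta_t$ and $D_t$ converge in $d_2$ by ergodicity.
\end{proof}

\begin{lemma}\label{lem:score}
Suppose Assumptions \ref{as:1}--\ref{as:5} hold. Let the random elements $l_{nt}\in\LL$ and $\zeta_{nt}\in\R$ satisfy, for all admissible $A$,
\begin{equation}\label{eq:lln}
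\frac1n\sum_tA(l_{nt})\pto\EE[A(l_t)],\qquad\frac1n\sum_tA(l_{nt})\zeta_{nt}^2\pto\EE[A(l_t)].
\end{equation}
Let $\vartheta_n,\theta_n\pto\theta_0$, and suppose that with probability tending to one $\theta_n$ is a zero of
\[
Q_n(\theta)=\sum_t\dot l_{nt}(\theta)\big\{\zeta_{nt}^2e^{2l_{nt}(\vartheta_n)-2l_{nt}(\theta)}-1\big\}.
\]
Then $Q_n(\vartheta_n)=n\{2J+o_p(1)\}(\theta_n-\vartheta_n)$ with probability tending to one. The averages of $\dot l_{nt}(\vartheta_n)$ and of its outer product tend in probability to $\Omega$ and $J$.
\end{lemma}

\begin{proof}
Put $H(l;\theta,\vartheta)=e^{2l(\vartheta)-2l(\theta)}\{\ddot l(\theta)-2\dot l(\theta)\dot l(\theta)'\}$. Then
\[
\dot Q_n(\theta)=\sum_t\{H(l_{nt};\theta,\vartheta_n)\zeta_{nt}^2-\ddot l_{nt}(\theta)\}.
\]
The entries of $H$, $\ddot l$, $\dot l$ and $\dot l\dot l'$ at $\theta=\vartheta=\theta_0$ are admissible functions of $l$. So are their oscillations over $\theta,\vartheta$ within $\delta$ of $\theta_0$, and the means of these oscillations vanish as $\delta\to0$. Thus \eqref{eq:lln} gives the last claim, and $\dot Q_n/n\pto-2J$ uniformly on the segment from $\vartheta_n$ to $\theta_n$. Integrate along this segment.
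\end{proof}

The next lemma replaces the monotonicity argument of BHS by predictable brackets, a device familiar from \citet{ko}. It holds over a range of scales at once, which is needed because $\tau_n$ is random.

\begin{lemma}\label{lem:emp}
For each $n$, let $\zeta_1,\dots,\zeta_n$ be adapted to a filtration $\{\mathcal G_t\}$, with $\zeta_t\sim F_n$ independent of $\mathcal G_{t-1}$. Let $m_t$ and the twice continuously differentiable function $\Delta_t$, defined on a fixed ball around $0\in\R^r$, be $\mathcal G_{t-1}$-measurable. Assume
\[
\Delta_t(0)=0,\qquad1+\sup\|\dot\Delta_t\|\le m_t,\qquad\sup\|\ddot\Delta_t\|\le m_t^2,
\]
as well as $n^{-1}\sum_tm_t^2=O_p(1)$ and $n^{-1}\sum_t\dot\Delta_t(0)\pto\Omega$. Let $x_n<0$ and $\mathcal T_n=[\underline\tau_n,\bar\tau_n]$ be non-random, with $\bar\tau_n\to0$, $n\underline\tau_n\to\infty$ and
\begin{equation}\label{eq:lin}
\sup_{\tau\in\mathcal T_n}\sup_{s\in\R}\frac{|F_n(x_ne^s)-\alpha-\xi fs|}{\tau+s^2/\tau}\to0 .
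\end{equation}
Then $U_n(h,u)=n^{-1}\sum_t\big(\one\{\zeta_t\le x_ne^{h+\Delta_t(u)}\}-\one\{\zeta_t\le x_n\}\big)$ satisfies
\[
\sup_{\tau\in\mathcal T_n}\ \sup_{\|(h,u)\|\le\tau}\tau^{-1}\big|U_n(h,u)-\xi f(h+\Omega'u)\big|\pto0 .
\]
\end{lemma}

\begin{proof}
It suffices to consider the scales $\tau=2^{-j}\bar\tau_n\in\mathcal T_n$, and to work on the event $\sum_tm_t^2\le Kn$ for a fixed $K$. Fix $\varepsilon\in(0,1)$. The ball of radius $\tau$ has an $\varepsilon\tau$-net $\{(h_i,u_i)\}$ whose size depends only on $\varepsilon$ and $r$. Put $s_t^\pm=h_i+\Delta_t(u_i)\pm\varepsilon\tau m_t$, so that $|s_t^\pm|\le2\tau m_t$. If $(h,u)$ is within $\varepsilon\tau$ of $(h_i,u_i)$, then $s_t^-\le h+\Delta_t(u)\le s_t^+$. Hence $U_n(h,u)$ lies between the two averages
\[
\frac1n\sum_t\big(\one\{\zeta_t\le x_ne^{s_t^\pm}\}-\one\{\zeta_t\le x_n\}\big).
\]
By \eqref{eq:lin}, their compensators equal $\xi fn^{-1}\sum_ts_t^\pm+o(\tau)$. By Taylor's theorem, this differs from $\xi f(h+\Omega'u)$ by at most $\tau\{CK\varepsilon+o_p(1)\}$, uniformly in $\tau$ and $i$. Again by \eqref{eq:lin}, the martingale parts have predictable variation at most
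\[
n^{-2}\sum_t|F_n(x_ne^{s_t^\pm})-F_n(x_n)|\le CK\tau/n.
\]
Each therefore exceeds $\varepsilon\tau$ in modulus, on our event, with probability at most $CK/(\varepsilon^2n\tau)$. Summing over the net and the dyadic scales gives $O(1/(n\underline\tau_n))\to0$. Let $\varepsilon\to0$.
\end{proof}

When \eqref{eq:N} fails, $\bar Y$ need not be $O_p(\tau_n)$. We remove it exactly, by rescaling $\hat\theta$, before linearizing.

\begin{lemma}\label{lem:real}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold, and put $u_n=\Psi(\hat\theta,-\log\lambda_n)-\theta_0$. With probability tending to one $\hat\xi=\xi e^{h_n}/\lambda_n$, where
\begin{equation}\label{eq:real}
u_n=\tfrac12\tau_nJ^{-1}S_n+o_p(\tau_n),\qquad h_n=-\Omega'u_n-\frac{\tau_nN_n}{\xi f}+o_p(\tau_n).
\end{equation}
Moreover,
\begin{equation}\label{eq:linhat}
\sup_{s\in\R}\frac{|\Fh(\hat\xi e^s)-\alpha-\xi fs|}{\tau_n+s^2/\tau_n}\pto0 .
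\end{equation}
\end{lemma}

\begin{proof}
Put $\theta_n=\theta_0+u_n$. Then $\theta_n\to\theta_0$ and $\tilde\sigma_t(\theta_n)=\tilde\sigma_t(\hat\theta)/\lambda_n$. Differentiating the identity in Lemma \ref{lem:scale} shows that the gradient of $\tilde l_t$ at $\theta_n$ is $\hat D_t$ multiplied by a matrix not depending on $t$. Take $l_{nt}=\tilde l_t$, $\vartheta_n=\theta_0$ and $\zeta_{nt}=\epsilon_t/(\lambda_n\tilde\sigma_t(\theta_0))$ in Lemma \ref{lem:score}. Then $Q_n(\theta_n)=0$ by Lemma \ref{lem:res}(iii). Since $\zeta_{nt}^2=\lambda_n^{-2}\eta_t^2(1+O(e_t))$, Lemma \ref{lem:res}(i)--(ii) gives \eqref{eq:lln} and
\[
Q_n(\theta_0)=\sum_tD_t(\eta_t^2/\lambda_n^2-1)+O(1)=\lambda_n^{-2}V_nS_n+O(1).
\]
As $S_n=O_p(1)$ by Lemma \ref{lem:sn}, the expansion of $u_n$ follows.

Apply Lemma \ref{lem:emp} with $\zeta_t=\eta_t$, $x_n=\xi$, $\Delta_t(u)=l_t(\theta_0+u)-l_t(\theta_0)$ and $m_t=M_t$. Take $\underline\tau_n=n^{-1/2}$, and let $\bar\tau_n\to0$ so slowly that $\tau_n^{1/3}=o_p(\bar\tau_n)$. Condition \eqref{eq:lin} holds because $|F(\xi e^s)-\alpha-\xi fs|\le\varepsilon|s|+C_\varepsilon s^2$ for each $\varepsilon>0$. Now $\hat\eta_t\le\xi e^h/\lambda_n$ means
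\[
\eta_t\le\xi\exp\{h+\tilde l_t(\theta_n)-l_t(\theta_0)\},
\]
and eventually $e_t\le1/n$ for all $t>n^{1/4}$. So $\Fh(\xi e^h/\lambda_n)-\alpha-\tau_nN_n$ lies between $U_n(h\pm1/n,u_n)$, up to $n^{-3/4}=o(\tau_n)$. Uniformly in $|h|\le2\tau_n^{1/3}$, this gives
\[
\Fh(\xi e^h/\lambda_n)=\alpha+\xi f(h-h_n^0)+o_p(\tau_n+|h|),\qquad h_n^0=-\Omega'u_n-\frac{\tau_nN_n}{\xi f}.
\]
At $h=h_n^0\pm\varepsilon\tau_n$ the two values lie strictly on opposite sides of $\alpha$, with probability tending to one. Hence $h_n=h_n^0+o_p(\tau_n)$. Taking $h=h_n+s$ gives \eqref{eq:linhat} for $|s|\le\tau_n^{1/3}$. For larger $|s|$ the ratio is at most $\tau_n(1+C|s|)/s^2\le C\tau_n^{1/3}$.
\end{proof}

The last lemma of this subsection shows that, given the sizes of the squared innovations, $S_n$ behaves as if the $W_t$ were iid and independent of them.

\begin{lemma}\label{lem:dec}
Suppose Assumptions \ref{as:1}--\ref{as:6} and \ref{as:7}(i) hold. The sequence $(S_n,N_n,\mu_n,a_n,\one_{E_n})$ is tight. In any limit $(S,N,\mu,a,\iota)$, the pair $(a,\iota)$ is independent of $(S,N,\mu)$, and the law of $(S,N)$ given $\mu$ is $\mu\otimes N(0,k\alpha(1-\alpha))$.
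\end{lemma}

\begin{proof}
Tightness follows from Lemma \ref{lem:sn} and the fact that every $\mu_n$ has mean zero and covariance $\Sigma_W$.

\emph{Step 1: independence.} Fix $m$. Deleting the last $m$ observations changes $V_n^2$ by $O_p(1)$ and $\bar Y$ by $O_p(1/n)$, hence $V_nS_n$ and $V_nN_n$ by $O_p(1)$. With \eqref{eq:mu}, it follows that $(S_n,N_n,\mu_n)$ is within $o_p(1)$ of $(S_{n-m},N_{n-m},\mu_{n-m})$, which is independent of $\eta_{n-m+1},\dots,\eta_n$. By Assumption \ref{as:7}(i), $(a_n,\one_{E_n})$ is approximated in $L^2$ by a function of these $m$ innovations, with an error that does not depend on $n$ and vanishes as $m\to\infty$.

\emph{Step 2: $\kappa<\infty$.} Here $\max_t|w_t|\to0$, so $\mu=N(0,\Sigma_W)$. Also $\bar Y\sum_tW_t=o_p(\sqrt n)$. The martingale central limit theorem gives a normal limit for $(S_n,N_n)$, with cross-covariance $kp_\alpha\EE[W_t]=0$.

\emph{Step 3: $\kappa=\infty$.} Now $\sqrt n/V_n\to0$ and $N=0$. It suffices to show that
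\begin{equation}\label{eq:dec}
\EE\Big[\psi(\mu_n)\Big\{\phi(S_n)-\int\phi\,d\mu_n\Big\}\Big]\to0
\end{equation}
for bounded Lipschitz $\phi$ and $\psi$. Fix $\delta>0$. Choose $m$ and a bounded $H_t=H(\eta_{t-1},\dots,\eta_{t-m})$ with $\|H_t-W_t\|_2\le\delta$. For $K>1$ put $I_t=\one\{Y_t>K\}$, and call $t$ \emph{clean} if $I_{t-1}=\dots=I_{t-m}=0$. Let $X_t=H_t$ if $t$ is clean. Otherwise let $X_t$ be the $t$-th member of an auxiliary iid sequence, independent of $\{\eta_t\}$, whose law is that of $H_t$ given that $t$ is clean. Put $\bar W_t=X_t-\EE X_t$ and call its law $\nu$. Fix $K$ so large that $\|X_t-H_t\|_2\le\delta$. Then $\|\bar W_t-W_t\|_2\le2\delta$.

Condition on $\mathcal H=\sigma(I_tY_t:t\in\mathbb Z)$. The $\eta_t$ with $I_t=0$ are then iid with the law of $\eta_1$ given $I_1=0$. Two distinct clean dates with $I_t=1$ have disjoint windows $\{t-m,\dots,t-1\}$. Consequently the $\bar W_t$ with $I_t=1$ are conditionally iid with law $\nu$. Put $\bar V_n^2=\sum_tI_tY_t^2$, $\bar w_t=I_tY_t/\bar V_n$ (with $0/0=0$) and $\bar S_n=\sum_t\bar w_t\bar W_t$. Let $\bar\mu_n$ be the law of $\bar S_n$ given $\mathcal H$. The expectation in \eqref{eq:dec} is exactly zero for the pair $(\bar S_n,\bar\mu_n)$.

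Since $V_n^2-\bar V_n^2\le nK^2$, we have $\bar V_n/V_n\to1$ and $\|\bar w-w\|\to0$. Coupling the summands gives $d_2(\bar\mu_n,\mu(\bar w))\le2\delta$, so $d_2(\bar\mu_n,\mu_n)\le2\delta+o(1)$. Finally,
\[
V_nS_n-\bar V_n\bar S_n=\sum_t(W_t-\bar W_t)(Y_t-\bar Y)+\sum_t\bar W_t(1-I_t)Y_t-\bar Y\sum_t\bar W_t .
\]
The last two sums have bounded, centered, $m$-dependent terms, so they are $O_p(\sqrt n)=o_p(V_n)$. Apply Lemma \ref{lem:sn} to the first sum, with the auxiliary sequence included in $\mathcal G_0$. Its norm exceeds $2C_\varepsilon\delta V_n$ with probability at most $\varepsilon+o(1)$. The upper limit of the modulus in \eqref{eq:dec} is therefore at most $C(\varepsilon+\delta+C_\varepsilon\delta)$. Let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Bootstrap Lemmas}

For Algorithm \ref{alg:1} put $\zeta_t=\eta_t^*$. For Algorithm \ref{alg:2} put $\zeta_t=\hat\eta_{\pi(t)}$ and $l_t^*=\tilde l_t$. In both cases define
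\[
S_n^*=\frac1{V_n}\sum_t\dot l_t^*(\hat\theta)(\zeta_t^2-1),\qquad N_n^*=\frac1{V_n}\sum_t\big(\one\{\eta_t^*\le\hat\xi\}-\Fh(\hat\xi)\big).
\]
We take $n$ so large that $\sum_t\hat w_t=0$. Then $\EE^*[\zeta_t^2]=1$, and for fixed vectors $y_t$,
\begin{equation}\label{eq:permvar}
\EE^*\Big\|\sum_ty_t\hat w_{\pi(t)}\Big\|^2=\frac{\|\hat w\|^2}{n-1}\sum_t\|y_t-\bar y\|^2 .
\end{equation}

\begin{lemma}\label{lem:boot}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold. For Algorithm \ref{alg:1} with a regular design, and for Algorithm \ref{alg:2}, with probability tending to one,
\begin{gather}
V_nS_n^*=n\{2J+o_p(1)\}(\hat\theta^*-\hat\theta),\label{eq:bscore}\\
\PP^*[\|S_n^*\|>y]\le(1+\operatorname{tr}J)/y^2+o_p(1)\qquad(y>0),\label{eq:btight}\\
\hat\xi-\hat\xi^*=\xi\Omega'(\hat\theta^*-\hat\theta)+\tau_nN_n^*/f+o_p(\tau_n),\label{eq:bquant}\\
T_n^*:=\frac{\VaRs-\VaRh}{\tau_n\VaR}=a_n'S_n^*-\frac{N_n^*}{\xi f}+o_p(1).\label{eq:Tstar}
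\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: \eqref{eq:lln} holds for $(l_t^*,\zeta_t)$.} The first part is regularity. For the second, let $A^K$ be $A$ clipped at $\pm K$. The conditional second moment of $n^{-1}\sum_tA^K(l_t^*)(\zeta_t^2-1)$ is at most $2K^2\tau_n^2\|\hat w\|^2\pto0$, by the martingale property or by \eqref{eq:permvar}. The remainder $n^{-1}\sum_t|A-A^K|(l_t^*)\zeta_t^2$ has compensator (Algorithm \ref{alg:1}) or conditional mean (Algorithm \ref{alg:2}) equal to $n^{-1}\sum_t|A-A^K|(l_t^*)$. This tends to $\EE|A-A^K|(l_t)$, which vanishes as $K\to\infty$. Lenglart's or Markov's inequality completes the step.

\emph{Step 2: $\hat\theta^*\pto\theta_0$.} Put $q(l;\theta,\vartheta)=e^{2l(\vartheta)-2l(\theta)}$. The estimator $\hat\theta^*$ minimizes
\[
C_n(\theta)=\frac1n\sum_t\big\{\zeta_t^2q(l_t^*;\theta,\hat\theta)-\log q(l_t^*;\theta,\hat\theta)\big\},
\]
and $C_n(\hat\theta)\pto1$. Fix $\theta_1\ne\theta_0$. Let $\underline q(l)$ and $\bar q(l)$ be the infimum and supremum of $q$ over $\|\theta-\theta_1\|\le\delta$ and $\|\vartheta-\theta_0\|\le\delta$. For small $\delta$, both $\min(\underline q,K)$ and $\max(\log\bar q,-K)$ are admissible. By Step 1,
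\[
\inf_{\|\theta-\theta_1\|\le\delta}C_n(\theta)\ge\EE\big[\min(\underline q(l_t),K)-\max(\log\bar q(l_t),-K)\big]-o_p(1).
\]
As $\delta\to0$ and then $K\to\infty$, the expectation tends to $\EE[q-\log q]$ with $q=q(l_t;\theta_1,\theta_0)$. This lies in $(1,\infty]$ by Assumption \ref{as:2}. The complement in $\Theta$ of an open neighborhood of $\theta_0$ is covered by finitely many such balls, which proves the claim.

\emph{Step 3: the likelihood step.} Lemma \ref{lem:score} with $\vartheta_n=\hat\theta$ gives \eqref{eq:bscore}. Under Algorithm \ref{alg:1}, $S_n^*$ is a martingale with predictable variation $\|\hat w\|^2n^{-1}\sum_t\|\dot l_t^*(\hat\theta)\|^2\pto\operatorname{tr}J$, so Lenglart's inequality gives \eqref{eq:btight}. Under Algorithm \ref{alg:2}, use \eqref{eq:permvar}. In particular, $u^*=\hat\theta^*-\hat\theta=O_p(\tau_n)$.

\emph{Step 4: the quantile step.} Apply Lemma \ref{lem:emp} conditionally to the draws $\eta_t^*$, with $F_n=\Fh$, $x_n=\hat\xi$, $\Delta_t(u)=l_t^*(\hat\theta+u)-l_t^*(\hat\theta)$, $m_t=M(l_t^*)$ and $\mathcal T_n=\{K\tau_n\}$ for any fixed $K$. Its hypotheses follow from regularity, Lemma \ref{lem:score} and \eqref{eq:linhat}. The last of these also gives $\Fh(\hat\xi)=\alpha+o_p(\tau_n)$. Hence the empirical distribution function in step 3 of either algorithm takes at $\hat\xi e^h$ the value
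\[
\alpha+\tau_nN_n^*+\xi f(h+\Omega'u^*)+o_p(\tau_n)
\]
whenever $h=O_p(\tau_n)$. Since $N_n^*=O_p(1)$, inverting as in Lemma \ref{lem:real} yields
\[
\log(\hat\xi^*/\hat\xi)=-\Omega'u^*-\tau_nN_n^*/(\xi f)+o_p(\tau_n),
\]
and \eqref{eq:bquant} follows. Adding $\tilde l_{n+1}(\hat\theta^*)-\tilde l_{n+1}(\hat\theta)=\{D_{n+1}+o_p(1)\}'u^*$ and using $\VaRh/\VaR\pto1$ gives \eqref{eq:Tstar}.
\end{proof}

\begin{lemma}\label{lem:law}
Suppose Assumptions \ref{as:1}--\ref{as:6} hold. The conditional law of $(S_n^*,N_n^*)$ is within $o_p(1)$ of
\begin{itemize}
\item[(i)] $N(0,\Upsilon)$, for Algorithm \ref{alg:1} with a regular design, if \eqref{eq:N} holds;
\item[(ii)] $\mu_n\otimes N(0,k\alpha(1-\alpha))$, for Algorithm \ref{alg:2}.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given the data, $(S_n^*,N_n^*)$ is a martingale. By Lemmas \ref{lem:res} and \ref{lem:score} and \eqref{eq:linhat}, the diagonal blocks of its predictable covariance tend to $J$ and $k\alpha(1-\alpha)$. The off-diagonal block is
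\[
\frac1n\sum_t\dot l_t^*(\hat\theta)\cdot\frac n{V_n^2}\int_{y\le\hat\xi}(y^2-1)\,d\Fh(y)\pto kp_\alpha\Omega,
\]
since $d_2(\Fh,F)\to0$, $\hat\xi\pto\xi$ and $F$ is continuous. The conditional fourth moments of the increments sum to at most
\[
C\sum_j\hat w_j^4\cdot\frac1n\sum_tM(l_t^*)^4+\frac{Cn}{V_n^4},
\]
which is $o_p(1)$ by \eqref{eq:clt} and $\|\hat w-w\|\pto0$. The martingale central limit theorem applies.

(ii) Given the data, $N_n^*$ is a centered and scaled binomial variable independent of $S_n^*$, and it has the stated limit. With $\hat W_t=\hat D_t-\Omega$, the vector $S_n^*$ is distributed as $\sum_t\hat w_t\hat W_{\pi(t)}$. We use a coupling in the manner of \citet{hajek}. Let $W^{(1)},\dots,W^{(n)}$ be iid copies of $W_1$, independent of the data and of $\pi$. Let the permutation $\chi$ minimize $\delta_n^2=n^{-1}\sum_t\|\hat W_t-W^{(\chi(t))}\|^2$. Then $\delta_n$ is the $d_2$ distance between the two empirical laws. Both converge in $d_2$ to the law of $W_1$, and $n^{-1}\sum_t\|W^{(t)}\|^2$ is uniformly integrable. So $\EE^*\delta_n^2\to0$ a.s.

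Given the data and the $W^{(t)}$, the permutation $\chi\circ\pi$ is uniform. Hence $\sum_t\hat w_tW^{(\chi(\pi(t)))}$ has conditional law $\mu(\hat w)$ given the data. By \eqref{eq:permvar}, its mean squared distance from $\sum_t\hat w_t\hat W_{\pi(t)}$ is at most $2\|\hat w\|^2\EE^*\delta_n^2$. Conclude by \eqref{eq:mu} and $\|\hat w-w\|\pto0$.
\end{proof}

\section{Recursive-design Residual Bootstrap}\label{app:rec}

\begin{proof}[Proof of Proposition \ref{prop:reg}(ii)]
\emph{Step 1: contraction.} Let $m=\max(p,q)$, and set missing coefficients to zero. For $i=1,\dots,m$ put
\[
X_{t,i}=\omega\one\{i=1\}+\sum_{j=i}^m\big\{\alpha_j^+(\epsilon_{t+i-1-j}^+)^d+\alpha_j^-(\epsilon_{t+i-1-j}^-)^d+\beta_j\sigma_{t+i-1-j}^d\big\}.
\]
At the parameter generating the returns, $X_{t,1}=\sigma_t^d$ and $X_{t+1}=\omega\mathsf e_1+\mathsf A_tX_t$, where $\mathsf e_i$ are the unit vectors. The first column of $\mathsf A_t$ has entries $\alpha_i^+(\eta_t^+)^d+\alpha_i^-(\eta_t^-)^d+\beta_i$, and $\mathsf A_t\mathsf e_i=\mathsf e_{i-1}$ for $i\ge2$.

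All entries are non-negative, so stationarity forces $\sum_j\mathsf A_0\cdots\mathsf A_{-j}\mathsf e_1$ to converge. Hence $\mathsf A_0\cdots\mathsf A_{-j}\to0$ a.s. For iid matrices with $\EE\log^+\|\mathsf A_0\|<\infty$, this implies a negative top Lyapunov exponent \citep[Lemma 2.1]{bp}. So there are $j_0$ and $0<s\le\min(1,1/d)$ with $\EE\|\mathsf A_{j_0}\cdots\mathsf A_1\|^s<1$. Iterating the recursion shows that $X_t$ is a function of past innovations and that $\EE\|X_t\|^s<\infty$.

\emph{Step 2: coupling.} Fix a data sequence with $\hat\theta\to\theta_0$ and $d_2(\Fh,F)\to0$. With iid uniform variables $\upsilon_t$, realize $\eta_t^*=\Fh^{-1}(\upsilon_t)$ and $\eta_t^\circ=F^{-1}(\upsilon_t)$. The superscript $\circ$ marks the stationary process driven by $\eta_t^\circ$ at $\theta_0$. As $\eta_t^*\to\eta_t^\circ$ in $L^2$, we have $\EE^*\|\mathsf A_t^*-\mathsf A_t^\circ\|^s\to0$. By independence, the strict inequality of Step 1 persists, and $\EE^*\|\mathsf A_j^*\cdots\mathsf A_1^*\|^s\le C\varrho^j$ for some $\varrho<1$ and all large $n$. The vector $X_1^*$ is bounded, and
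\[
X_{t+1}^*-X_{t+1}^\circ=\mathsf A_t^*(X_t^*-X_t^\circ)+(\mathsf A_t^*-\mathsf A_t^\circ)X_t^\circ+(\hat\omega-\omega_0)\mathsf e_1 .
\]
Iteration gives $\EE^*\|X_t^*-X_t^\circ\|^s\le C\varrho^t+o(1)$, uniformly in $t$. Therefore
\begin{equation}\label{eq:couple}
\EE^*|\epsilon_t^*|^{ds}\le C,\qquad\EE^*\big|(\epsilon_t^{*\pm})^d-(\epsilon_t^{\circ\pm})^d\big|^s\le C\varrho^t+o(1),\qquad1\le t\le n.
\end{equation}

\emph{Step 3: uniform integrability.} We follow the moment bounds of \citet{fz04}. Solving \eqref{eq:garch} gives
\[
\sigma^d(x;\theta)=c_0(\theta)+\sum_{j\ge1}\sum_\pm c_j^\pm(\theta)(x_j^\pm)^d,
\]
where $c_0$ is smooth and bounded away from zero, and $\sup_\Theta c_j^\pm\le C\bar\rho^j$ for some $\bar\rho<1$. Each $c_j^\pm$ is a polynomial of degree at most $j$ with non-negative coefficients, and all coordinates of $\theta_0$ are positive. Given $\varepsilon>0$, we can thus shrink $\mathscr V$ so that, on $\mathscr V$,
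\[
\|\dot c_j^\pm\|+\|\ddot c_j^\pm\|\le Cj^2c_j^\pm,\qquad c_j^\pm(\vartheta)\le(1+\varepsilon)^jc_j^\pm(\theta).
\]
For $u\in(0,1]$, the inequality $\min(1,y)\le y^u$ gives $c_j^\pm(\theta)(x_j^\pm)^d/\sigma^d(x;\theta)\le C\bar\rho^{ju}|x_j|^{du}$. Using also $\log(1+y)\le y^u/u$, and putting $\bar d=4\max(1,1/d)$, we obtain
\[
\Lambda(\log\sigma(x;\cdot))\le C\Big(1+\sum_{j\ge1}j^2(1+\varepsilon)^j\bar\rho^{ju}|x_j|^{du}\Big)^{\bar d}.
\]
Choose $u=s/(2\bar d)$ and then $\varepsilon$ with $(1+\varepsilon)\bar\rho^u<1$. By \eqref{eq:couple} and Minkowski's inequality, $\EE^*[\Lambda(l_t^*)^2]\le C$ for all $t\le n$ and large $n$.

\emph{Step 4: conclusion.} The $c_j^\pm$ decay geometrically in $\LL$. So \eqref{eq:couple} gives $\|\sigma_t^{*d}(\cdot)-\sigma_t^{\circ d}(\cdot)\|_\LL\to0$ in $\PP^*$-probability as $n\ge t\to\infty$. The law of $\sigma_t^{\circ d}(\cdot)$ is fixed, hence tight, and the logarithm is continuous on the positive functions in $\LL$. Thus $A(l_t^*)-A(l_t^\circ)\to0$ in $\PP^*$-probability for admissible $A$, and in $L^1$ by Step 3. Averaging over $t$ and applying the ergodic theorem to $A(l_t^\circ)$ shows that the design is regular.
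\end{proof}

\end{document}
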